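# An elementary proof of the convergence rate for estimating an m-fold convolution under compactly supported noise

Claude

*Autonomous unpublished manuscript*

**Abstract** – Suppose that $n$ independent copies of $Y=X+Z$ are observed, where $X$ has an unknown density $f$ and the independent noise $Z$ has a known, compactly supported density. Phuong showed that a ridge-parameter estimator of the $m$-fold convolution $f*\dots*f$ has mean integrated squared error $O\{(\ln n)^{-m\alpha}\}$ over a Sobolev-type class of smoothness $\alpha>1/2$. We give a short, self-contained proof whose main step is one application of Lagrange interpolation. It needs neither complex analysis nor moments of order higher than two. For the same estimator, parameters and class, it gives the faster rate $O\{(\ln\ln n/\ln n)^{2m\alpha}\}$, uniformly over all noise densities supported in a fixed interval. An example shows that this uniform rate is exact for this estimator.

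**Index Terms** – deconvolution, ridge-parameter estimator, compactly supported noise density, Lagrange interpolation

## 1 INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent observations from the model

$$Y=X+Z, \tag{1}$$

in which $X$ and $Z$ are independent, the density $f$ of $X$ is unknown, and the density $g$ of the noise $Z$ is known. For a fixed integer $m\ge1$, the function to be estimated is

$$f_m=\underbrace{f*\dots*f}_{m\text{ times}}. \tag{2}$$

The case $m=1$ is density deconvolution, for which Hall-Meister [1] developed a ridge-parameter method that allows the Fourier transform of $g$ to vanish. Chesneau et al. [2] treated general $m$ when this transform has no zeros. Phuong [3] then applied the ridge method to general $m$ and compactly supported $g$. The main result of that paper, Theorem 6, is the rate $O\{(\ln n)^{-m\alpha}\}$ over the class $\mathcal F(\alpha,L)$ recalled in Section 3.

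The proof in [3], which is the only earlier proof known to us, depends on two outside results. The stochastic error is expanded by the binomial theorem and controlled by an inequality from [2] for moments of orders up to $2m$. The bias is controlled by a bound on the measure of the set where the Fourier transform of $g$ is small. That bound is stated without proof, with a reference to Trong-Phuong [4]. In this literature such bounds are obtained from the theory of entire functions, through Cartan's estimate and the minimum modulus theorem; see Trong-Tuyen [5] and Levin [6, Lecture 11].

The present proof uses neither result. The moment calculation is replaced by the familiar inequality $|z^m-w^m|\le m|z-w|$ on the unit disc. The theory of entire functions is replaced by the following observation: if the Fourier transform of $g$ were very small at many well-separated points, interpolation would force its value at the origin to be less than $1$.

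Interpolation at well-separated points of a set is a classical device; see Nazarov-Sodin-Volberg [7], who credit the polynomial case to Nadirashvili, and Rogers [8]. Our Lemma 3 is a crude form of the argument for inequality (4.1) of [7], and we prove it in full. For bounded noise, this first step of their argument already suffices on the whole frequency range that is needed. The estimator and the elementary bounds (4) and (8) are taken from [3], as is the splitting of the bias at a cut-off frequency.

Section 2 recalls the estimator. Section 3 contains the proof, followed by an example on sharpness which the proof does not use. Section 4 concludes.

Throughout, $\phi^{\rm ft}(t)=\int_{\mathbb R}\phi(x)e^{itx}dx$, so that the Parseval identity reads $\|\phi^{\rm ft}\|_2^2=2\pi\|\phi\|_2^2$. Every density $\phi$ satisfies $|\phi^{\rm ft}|\le1=\phi^{\rm ft}(0)$. Lebesgue measure is denoted by $\lambda$.

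## 2 METHODS

The density $h$ of $Y$ satisfies $h^{\rm ft}=f^{\rm ft}g^{\rm ft}$, and $f_m^{\rm ft}=(f^{\rm ft})^m$. Given $a>1/m$ and $0<\delta\le1$, put

$$\hat h^{\rm ft}(t)=\frac1n\sum_{j=1}^ne^{itY_j},\qquad D(t)=\max\{|g^{\rm ft}(t)|^2;\ \delta|t|^a\},\qquad r(t)=\frac{g^{\rm ft}(-t)}{D(t)}.$$

The estimator of [3] is

$$\hat f_{m,\delta}(x)=\frac1{2\pi}\int_{\mathbb R}e^{-itx}\big[r(t)\hat h^{\rm ft}(t)\big]^m dt. \tag{3}$$

By continuity, there is a $k_0>0$ with $|g^{\rm ft}|\ge1/2$ on $[-k_0,k_0]$. Using $D\ge1/4$ on this interval and $D(t)\ge\delta|t|^a$ outside it, we get

$$\int_{\mathbb R}D(t)^{-m}dt\le\frac K{\delta^m},\qquad K:=2^{2m+1}k_0+\frac{2k_0^{1-am}}{am-1}. \tag{4}$$

Both $|r|$ and $|r|^2$ are at most $1/D$, and $|\hat h^{\rm ft}|\le 1$. Hence $(r\hat h^{\rm ft})^m\in L^1(\mathbb R)\cap L^2(\mathbb R)$, and (3) defines a function in $L^2(\mathbb R)$.

## 3 RESULTS

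The error is measured by $\operatorname{MISE}(\hat f_{m,\delta},f_m)=\mathbb E\|\hat f_{m,\delta}-f_m\|_2^2$. We first bound it, for an arbitrary noise density, in terms of the set

$$A_\delta=\{t\in\mathbb R:|g^{\rm ft}(t)|^2<\delta|t|^a\}.$$

**Proposition 1.** *If $f\in L^2(\mathbb R)$, $a>1/m$ and $0<\delta\le1$, then*

$$\operatorname{MISE}(\hat f_{m,\delta},f_m)\le\frac1\pi\int_{A_\delta}|f^{\rm ft}(t)|^{2m}dt+\frac{m^2K}{\pi n\delta^m}.$$

**Proof.** The Fourier transform of $\hat f_{m,\delta}-f_m$ is

$$\big[(rg^{\rm ft})^m-1\big](f^{\rm ft})^m+r^m\big[(\hat h^{\rm ft})^m-(h^{\rm ft})^m\big]. \tag{5}$$

The function $rg^{\rm ft}=|g^{\rm ft}|^2/D$ takes values in $[0,1]$ and equals $1$ outside $A_\delta$. So the first term of (5) has squared $L^2$-norm at most $\int_{A_\delta}|f^{\rm ft}|^{2m}$.

For $|z|,|w|\le1$, factoring out $z-w$ gives $|z^m-w^m|\le m|z-w|$. Thus, at every $t$,

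$$\mathbb E\big|(\hat h^{\rm ft})^m-(h^{\rm ft})^m\big|^2\le m^2\,\mathbb E|\hat h^{\rm ft}-h^{\rm ft}|^2=\frac{m^2(1-|h^{\rm ft}|^2)}n\le\frac{m^2}n.$$

By $|r|^{2m}\le D^{-m}$ and (4), the second term of (5) has expected squared $L^2$-norm at most $m^2K/(n\delta^m)$. The Parseval identity and $|z+w|^2\le2|z|^2+2|w|^2$ finish the proof. ∎

**Remark 2.** If $g^{\rm ft}\ne0$ almost everywhere, the indicator of $A_\delta$ tends to zero almost everywhere as $\delta\to0$. For $f\in L^2(\mathbb R)$, dominated convergence then shows that the error tends to zero whenever $\delta\to0$ and $n\delta^m\to\infty$. This is the consistency result [3, Theorem 3].

For rates of convergence, let $\alpha>1/2$ and $L,M>0$. As in [3], $\mathcal F(\alpha,L)$ is the class of densities $\phi$ with

$$\int_{\mathbb R}|\phi^{\rm ft}(t)|^2(1+t^2)^\alpha dt\le L\qquad\text{and}\qquad\sup_{t\in\mathbb R}|\phi^{\rm ft}(t)|^2(1+t^2)^\alpha\le L.$$

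These densities belong to $L^2(\mathbb R)$. Let $\mathcal G(M)$ be the class of all densities supported in $[-M,M]$. The noise class in [3] is the smaller class $\mathcal F(M)=\mathcal G(M)\cap L^2(\mathbb R)$.

The next lemma shows that $g^{\rm ft}$ is seldom very small.

**Lemma 3.** *Let $g\in\mathcal G(M)$, let $N\ge1$ be an integer, and let $0<\varepsilon\le1/(2N)$. Put $R=N/(6M)$ and*

$$B=\{t\in[-R,R]:|g^{\rm ft}(t)|\le\varepsilon^N\}.$$

*Then $\lambda(B)\le2NR\varepsilon$.*

**Proof.** Suppose not. Then $B$ cannot be covered by $N$ intervals of length $2R\varepsilon$. We can therefore choose, one after another, points $t_1,\dots,t_N\in B$ at mutual distances at least $R\varepsilon$. The real function $u(t)=\operatorname{Re}g^{\rm ft}(t)=\mathbb E\cos(tZ)$ satisfies

$$u(0)=1,\qquad|u(t_j)|\le\varepsilon^N,\qquad|u^{(N)}(t)|\le\mathbb E|Z|^N\le M^N.$$

Lagrange's interpolation formula gives, for some real $\xi$,

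$$u(0)=\sum_{j=1}^Nu(t_j)\prod_{k\ne j}\frac{t_k}{t_k-t_j}+\frac{u^{(N)}(\xi)}{N!}\prod_{k=1}^N(-t_k). \tag{6}$$

(To verify this, let $P$ be the polynomial of degree less than $N$ that agrees with $u$ at the $t_j$, so that the sum in (6) is $P(0)$. Since $0\notin B$, there is a $c$ for which $u(t)-P(t)-c\prod_k(t-t_k)$ vanishes at $0$. This function has $N+1$ distinct zeros, so Rolle's theorem gives a $\xi$ with $u^{(N)}(\xi)=cN!$.)

Each ratio $t_k/(t_k-t_j)$ has modulus at most $1/\varepsilon$, and $N!\ge(N/e)^N$. Hence (6) yields

$$1\le N\varepsilon^N\varepsilon^{-(N-1)}+\frac{(MR)^N}{N!}\le\frac12+\Big(\frac e6\Big)^N<1,$$

a contradiction. ∎

We can now prove the main theorem.

**Theorem 4.** *Let $m\ge1$, $\alpha>1/2$ and $L,M>0$. Define $\hat f_{m,\delta}$ by (3) with $a>1/m$ and $\delta=n^{-\tau}$, where $0<\tau<1/m$. Then*

$$\sup_{g\in\mathcal G(M)}\ \sup_{f\in\mathcal F(\alpha,L)}\operatorname{MISE}(\hat f_{m,\delta},f_m)=O\left\{\Big(\frac{\ln\ln n}{\ln n}\Big)^{2m\alpha}\right\}. \tag{7}$$

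*In particular, the left side is $O\{(\ln n)^{-m\alpha}\}$, which gives Theorem 6 of [3].*

**Proof.** Put

$$p=2m\alpha+2,\qquad N=\Big\lfloor\frac{\tau\ln n}{4p\ln\ln n}\Big\rfloor,\qquad\varepsilon=N^{-p},$$

and let $R$ and $B$ be as in Lemma 3. Take $n$ so large that $2\le N\le\ln n$ and $R^a\le n^{\tau/2}$. Then $\varepsilon\le N^{-2}\le1/(2N)$, so the lemma applies. Moreover,

$$\delta R^a\le n^{-\tau/2}\le e^{-2pN\ln N}=\varepsilon^{2N}.$$

Therefore $A_\delta\cap[-R,R]\subset B$, and

$$\int_{A_\delta\cap[-R,R]}|f^{\rm ft}(t)|^{2m}dt\le\lambda(B)\le2NR\varepsilon=\frac{N^{-2m\alpha}}{3M}.$$

The two conditions defining $\mathcal F(\alpha,L)$ give

$$\int_{|t|>R}|f^{\rm ft}(t)|^{2m}dt\le R^{-2m\alpha}\int_{\mathbb R}\big[|f^{\rm ft}(t)|^2(1+t^2)^\alpha\big]^mdt\le L^mR^{-2m\alpha}. \tag{8}$$

By Proposition 1,

$$\pi\operatorname{MISE}(\hat f_{m,\delta},f_m)\le\Big(\frac1{3M}+L^m(6M)^{2m\alpha}\Big)N^{-2m\alpha}+m^2Kn^{m\tau-1}.$$

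For $|t|\le1/M$ we have $|g^{\rm ft}(t)|\ge\mathbb E\cos(tZ)\ge\cos1>1/2$. So we may take $k_0=1/M$ in (4), and then the bound depends on neither $f$ nor $g$. Since $m\tau<1$, (7) follows. The last assertion holds because $(\ln\ln n)^2=O(\ln n)$. ∎

**Remark 5.** The result for supersmooth noise, [3, Theorem 8], also follows from Proposition 1. Suppose $|g^{\rm ft}(t)|\ge c_1e^{-d|t|^\beta}$ with $c_1,d,\beta>0$, and $\delta=n^{-\tau+o(1)}$ with $0<\tau<1/m$. The choice of $\delta$ in that theorem has this form, with $\tau=(8m-1)/(16m^2)$. Put $R=(\tau\ln n/(4d))^{1/\beta}$. For large $n$ we have $|g^{\rm ft}|^2\ge c_1^2n^{-\tau/2}\ge\delta R^a$ on $[-R,R]$, so $A_\delta$ does not meet this interval. Proposition 1 and (8) give the rate $O\{(\ln n)^{-2m\alpha/\beta}\}$ over $\mathcal F(\alpha,L)$.

Finally, we show that the elementary argument gives the right order in (7). We assume $L\ge1$, since $\mathcal F(\alpha,L)$ is empty otherwise.

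**Theorem 6.** *Let the parameters be as in Theorem 4, with $L\ge1$. There is a $c>0$ such that, for all large $n$,*

$$\sup_{g\in\mathcal F(M)}\ \sup_{f\in\mathcal F(\alpha,L)}\operatorname{MISE}(\hat f_{m,\delta},f_m)\ge c\Big(\frac{\ln\ln n}{\ln n}\Big)^{2m\alpha}.$$

**Proof.** Put $N=\lceil3\ln n/\ln\ln n\rceil$ and $T=\pi N/M$. Since $N\ln T\sim3\ln n$, we have $T\ge1$ and $T^{-N}\le n^{-2}$ for large $n$.

Let $g\in\mathcal F(M)$ be the density of a sum of $N$ independent uniform variables on $[-M/N,M/N]$. For $T\le t\le T+1$ we have $|\sin(Mt/N)|\le M/N$, and so

$$|g^{\rm ft}(t)|=\Big|\frac{\sin(Mt/N)}{Mt/N}\Big|^N\le T^{-N},\qquad|r(t)|\le\frac{T^{-N}}\delta\le\frac1n. \tag{9}$$

For $f$ we use a standard device from lower bounds in deconvolution, a Fejér density modulated by a cosine. Put $b=1/(12\alpha)<1/6$ and $\theta=\frac12(T+2)^{-\alpha}$. The density $\psi(x)=(1-\cos bx)/(\pi bx^2)$ has transform $\psi^{\rm ft}(t)=\max\{1-|t|/b;\,0\}$. The function $f(x)=\psi(x)(1+2\theta\cos Tx)$ is nonnegative, and

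$$f^{\rm ft}(t)=\psi^{\rm ft}(t)+\theta\psi^{\rm ft}(t-T)+\theta\psi^{\rm ft}(t+T).$$

The three terms are supported on disjoint intervals of total length $6b<1$. In particular $f^{\rm ft}(0)=1$, so $f$ is a density. The quantity $|f^{\rm ft}(t)|^2(1+t^2)^\alpha$ is at most $e^{-2|t|/b+\alpha t^2}\le1$ on the middle interval, and at most $\theta^2(T+2)^{2\alpha}\le1$ on the other two. Hence $f\in\mathcal F(\alpha,1)\subset\mathcal F(\alpha,L)$.

On $[T,T+b/2]$ we have $f^{\rm ft}\ge\theta/2$, whereas (9) gives $|r\hat h^{\rm ft}|\le1/n\le\theta/4$ for large $n$. By the Parseval identity, for every sample,

$$\|\hat f_{m,\delta}-f_m\|_2^2\ge\frac b{4\pi}\Big[\Big(\frac\theta2\Big)^m-\Big(\frac\theta4\Big)^m\Big]^2\ge\frac b{4\pi}\,8^{-2m}(T+2)^{-2m\alpha}.$$

Since $T=O(\ln n/\ln\ln n)$, the theorem follows. ∎

**Remark 7.** Theorem 6 concerns the estimator (3) only, and its noise density varies with $n$. It is not a minimax lower bound, and it does not exclude faster rates for a fixed $g$.

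## 4 CONCLUSIONS

The convergence theorem of [3] for compactly supported noise follows from the variance of the empirical characteristic function and one interpolation formula. The same argument removes the assumption $g\in L^2(\mathbb R)$ and improves the rate over $\mathcal F(\alpha,L)$ from $(\ln n)^{-m\alpha}$ to $(\ln\ln n/\ln n)^{2m\alpha}$. For the estimator (3) with $a>1/m$ and $\delta=n^{-\tau}$, $0<\tau<1/m$, this is the exact worst-case order over noise densities supported in a given interval.
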